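\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tG}{\widetilde G}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{Physics-Informed Gaussian Process Regression\\ Reduces to Damped Linear PDE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning a Gaussian process (GP) on a linear partial differential equation (PDE) at $N$ points yields an estimate of the solution and a covariance that describes the discretization error. However, both are defined through the inverse of a dense, ill-conditioned Gram matrix, which existing guarantees for fast GP inference do not cover. We identify this posterior and compute it at the cost of a classical solver, up to logarithmic factors. The results hold for Mat\'ern priors of any admissible smoothness, quasi-uniform scattered points, and elliptic, parabolic and hyperbolic problems with variable coefficients. We show that (1) up to constants and a grid-scale term, the posterior covariance of a hyperbolic problem is that of the same PDE with white-noise forcing and an explicit \emph{artificial viscosity}; (2) a classical solver for this damped equation yields a preconditioner for the Gram matrix with \emph{bounded condition number}; and (3) the mean, covariance and samples of the unmodified posterior are available to accuracy $\delta$ in $N\operatorname{polylog}(N/\delta)$ operations. This holds even though, for waves, distant blocks of the posterior covariance have polynomially large rank.
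\end{abstract}

\section{Introduction}

Probabilistic numerical methods return a distribution over the solution of a PDE. \citet{Pf22} develop this idea for linear equations. They prove that a GP can be conditioned on bounded linear functionals of its paths, and that every method of weighted residuals is the posterior mean under a suitable prior. Their recovery theorem concerns the mean. The reason to use a GP, however, is its covariance, and the main obstacle is its cost.

\paragraph{Solving PDEs by conditioning}
The standard method places a Mat\'ern prior on the solution. It then conditions on the PDE at interior points, on boundary and initial values, and on any measurements. A direct implementation takes $O(N^3)$ operations. Multigrid or time stepping solves the same PDE at the same resolution in about $N$ operations.

\paragraph{Challenges when computing the posterior}
\begin{itemize}
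\item[(C1)] \emph{An implicit error model.} The posterior covariance is a Schur complement. It is not evident how it depends on the equation, the prior and the resolution.
\item[(C2)] \emph{No interior function values.} The theory of sparse Cholesky factorization needs observations of the function itself throughout the domain. A PDE solver does not have them, and \citet{COS25} point out that their guarantee does not apply to its Gram matrix.
\item[(C3)] \emph{Propagating uncertainty.} A hyperbolic equation carries uncertainty over long distances at many frequencies. This destroys the low-rank structure on which hierarchical matrix methods rely (Corollary~\ref{cor:rank}).
\end{itemize}

\paragraph{The prior as artificial viscosity}
Let the PDE $Lu=f$ have order $m$, let the points have spacing $h$, and let the reproducing kernel Hilbert space (RKHS) of the prior be $H^\tau$. Apart from boundary terms, the posterior precision behaves like
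\[
\|u\|_{H^\tau}^2+\eps^{-2}\|Lu\|_{L^2}^2,\qquad \eps=h^{\tau-m}.
\]
For hyperbolic $L$ neither term dominates. We show that their sum is equivalent to a single square $\eps^{-2}\|L^\flat u\|^2$, where $L^\flat$ is $L$ plus a damping term determined by the prior. Unlike the sum, $L^\flat$ can be inverted by marching forward in time.

\paragraph{Contribution}
Theorem~\ref{thm:cov} gives a two-sided description of the posterior covariance for four classes of PDEs. Theorem~\ref{thm:general} turns any such description into an optimal preconditioner. Together they yield Theorem~\ref{thm:cost}, a near-linear bound on the cost of physics-informed GP regression that leaves the prior and the observations unchanged. To our knowledge, no such bound was available for the collocation posterior of a Mat\'ern prior. The elliptic and parabolic cases are coercive and comparatively short. The hyperbolic cases are the core of the paper.

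\section{Background}

We write $\|\cdot\|$ for $L^2$ norms and $\|\cdot\|_s$ for $H^s$ norms. Constants in $\lesssim$ and $\asymp$ depend on the domain, the operator, the kernel and the constants in our assumptions. They do not depend on $h$ or on the points. Self-adjoint operators are compared as quadratic forms, and $\tO$ hides powers of $\log(N/\delta)$. Throughout, $h=2^{-\ell}$ is sufficiently small. We count arithmetic operations. Evaluating the kernel or a coefficient, or assembling an integral over a mesh cell, counts as $O(1)$ operations.

\subsection{Linear Partial Differential Equations}

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. All coefficients are real and smooth up to the boundary. We consider $Lu=f$ on a set $Q$ of dimension $n\ge2$, in four cases.
\begin{itemize}
\item[(E)] \emph{Elliptic.} $Q=\Omega$, and $L$ is uniformly elliptic of order $m=2$ with a uniquely solvable Dirichlet problem. The values of $u$ are given on $\Gamma=\partial\Omega$.
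\item[(P)] \emph{Parabolic.} $Q=(0,1)\times\Omega$ and $L=\partial_t+\mathcal A(t)$, where $\mathcal A(t)$ has order $m=2$ and a uniformly positive principal symbol. We are given $u$ on $\Gamma=(0,1)\times\partial\Omega$ and at $t=0$.
\item[(H)] \emph{Waves with reflecting boundary.} $Q=(0,1)\times\Omega$, $m=2$, and
\[
L=\partial_t^2-\operatorname{div}(c(x)\nabla\,\cdot\,)+L_1 .
\]
Here $c$ is symmetric and uniformly positive definite, and $L_1$ is any operator of order at most one in $(t,x)$. We are given $u$ on $\Gamma=(0,1)\times\partial\Omega$, and $u$ and $u_t$ at $t=0$.
\item[(F)] \emph{First-order symmetric hyperbolic systems.} $Q=(0,1)\times\T^d$, $m=1$, $u$ is vector-valued, and $L=\partial_t+\mathcal A(t)$ with $\mathcal A=\sum_{i=1}^d A_i(t,x)\partial_i+A_0(t,x)$ and symmetric $A_1,\dots,A_d$. We are given $u$ at $t=0$.
\end{itemize}
After a smooth change of unknowns, (F) includes transport, acoustics and Maxwell's equations in heterogeneous media. We let $A$ be the Dirichlet realization of $-\Delta$ in cases (E) and (P), and of $-\operatorname{div}(c\nabla\,\cdot\,)$ in case (H).

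\subsubsection{Classical Solvers}

In case (F) the classical solver will be a Fourier method. In the other cases we use any spatial discretization with the following standard properties \citep[cf.][Chapter~2]{Th06}. Fix an even integer $r>\tau$.

\begin{assumption}\label{asm:fem}
The space $V_h\subset L^2(\Omega)$ has a stable, locally supported basis of size $O(h^{-d})$ and orthogonal projection $\Pi_h$. The operator $A_h$ is symmetric positive definite on $V_h$, and $A_h\lesssim h^{-2}$. With $T=A^{-1}$ and $T_h=A_h^{-1}\Pi_h$,
\[
\|(T_h-T)f\|\lesssim h^s\|f\|_{s-2},\qquad s=2,4,\dots,r .
\]
The operators $A_h$ and $(A_h+\mu)^{-1}$, $\mu\ge0$, can be applied to accuracy $\delta$ in $\tO(h^{-d})$ operations.
\end{assumption}

An example is given by conforming Lagrange elements of degree $r-1$ on uniform refinements of an exactly mapped mesh, with multilevel preconditioning \citep{BPV00}.

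\subsection{Gaussian Processes}\label{sec:gp}

Consider a centred GP on $Q$ with RKHS $\mathcal H$. We observe $\Lambda u=(\lambda_i(u))_{i=1}^N$ with independent Gaussian noise of diagonal covariance $\Sigma\succeq0$. The Gram matrix is $G=\Lambda\Lambda^*+\Sigma$, with the adjoint taken in $\mathcal H$. Given data $y$, the posterior has mean $\Lambda^*G^{-1}y$ and covariance operator
\[
C=\iota\,(\mathrm{id}-\Lambda^*G^{-1}\Lambda)\,\iota^*\quad\text{on }L^2(Q),
\]
where $\iota\colon\mathcal H\to L^2(Q)$ is the inclusion \citep[Theorem~1]{Pf22}. For the Mat\'ern kernel of smoothness $\nu$, periodized in case (F), $\mathcal H$ is $H^\tau(Q)$ with $\tau=\nu+n/2$ and an equivalent norm \citep{We05}.

We compare covariances through their ellipsoids. Let $\B$ be the unit ball of $L^2(Q)$. For an operator $M\succeq0$ put $\E(M)=M^{1/2}\B$, so that $\E(SS^*)=S\B$. For a quadratic form $q$ put $\E[q]=\{q\le1\}$. Conditioning is the orthogonal projection in $\mathcal H\oplus\R^N$ onto the kernel of $(\Lambda,\Sigma^{1/2})$. Hence
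\begin{equation}\label{eq:EC}
\E(C)=\{u:\ \Lambda u+\Sigma^{1/2}e=0\text{ for some $e$ with }\|u\|_{\mathcal H}^2+|e|^2\le1\}.
\end{equation}
Write $\E\prec\E'$ if $\E\subset c\,(\E'+h^\tau\B)$ for a constant $c$, and $\E\sim\E'$ if this holds in both directions. These relations are transitive. Comparing support functions shows that
\begin{equation}\label{eq:support}
\E(M)\sim\E(M')\quad\Longrightarrow\quad M+h^{2\tau}\asymp M'+h^{2\tau}.
\end{equation}
We also use the norm $\|u\|_{\tau,h}^2=\|u\|_\tau^2+h^{-2\tau}\|u\|^2$. By interpolation, $\|u\|_s\lesssim h^{\tau-s}\|u\|_{\tau,h}$ for $0\le s\le\tau$.

\section{Computing the Posterior of a Linear PDE}\label{sec:main}

\subsection{Observing the PDE at Scattered Points}

\begin{assumption}\label{asm:design}
The RKHS of the prior is $H^\tau(Q)$ with an equivalent norm, where $\tau>m+n/2$ is real. Put $\eps=h^{\tau-m}$. For a constant $\rho\ge1$, the observation sites lie in $\overline Q$ and have mutual distances at least $h/\rho$. Each site carries one of the following: the value of $Lu$, the boundary value, the initial values, or a measurement of $u$.
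\begin{enumerate}
\item[(i)] The sites of the first three kinds have fill distance at most $\rho h$ in $Q$, in $\Gamma$ and in $\{t=0\}$, respectively, whenever that kind occurs. Such an observation of order $m_i$ has noise variance $0\le\Sigma_{ii}\le D_{ii}:=h^{2(\tau-m_i)-n}$.
\item[(ii)] Measurements are optional. They have noise variance $\eps^2h^{-n}\le\Sigma_{ii}\lesssim1$, and we put $D_{ii}:=\Sigma_{ii}$.
\end{enumerate}
\end{assumption}

Thus $N\asymp h^{-n}$. For Mat\'ern kernels the condition on $\tau$ is $\nu>m$, which is needed for $Lu(x)$ to be defined. Part (i) includes noise-free collocation, the probabilistic meshless method of \citet{Co17}. Since $\eps^2h^{-n}\to0$, part (ii) includes every fixed positive level of measurement noise.

\subsection{The Posterior Covariance}

\begin{theorem}\label{thm:cov}
Under Assumption~\ref{asm:design}, $G$ is invertible and
\[
C+h^{2\tau}\ \asymp\ M+h^{2\tau}\qquad\text{on }L^2(Q).
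\]
In cases (E), (H) and (F), $M=\eps^2SS^*$, where $S\colon f\mapsto v$ solves, with zero boundary and initial values,
\begin{align*}
\text{(E)}&\qquad Lv=f,\\
\text{(H)}&\qquad v_{tt}+\eps A^{(\tau-1)/2}v_t+Av=f,\\
\text{(F)}&\qquad Lv+\eps(1-\Delta)^{\tau/2}v=f .
\end{align*}
In case (P), $\E(M)$ consists of the $v\in L^2(0,1;H^2\cap H_0^1)$ with $v(0)=0$ and
\[
\eps^{-2}\|Lv\|^2+\|v\|^2_{H^\tau(0,1;L^2)}\le1 .
\]
\end{theorem}

The operator $\eps^2SS^*$ is the covariance of the solution under white-noise forcing of amplitude $\eps$. The term $h^{2\tau}=\eps^2h^{2m}$ is the prior variance at wavelength $h$, where the positions of individual points matter.

For a quantity of interest $\langle g,u\rangle$, the theorem says that the posterior standard deviation is comparable to $\eps\|S^*g\|$, up to $h^\tau\|g\|$. This is the size of the residual times the norm of an adjoint solution, as in goal-oriented error estimation \citep{BR01}. The constants are uniform in $g$, however oscillatory $g$ is.

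\subsection{Case Study: Waves in a Bounded Domain}

In case (H), uncertainty at wave number $k\lesssim1/h$ is damped at rate $\eps k^{\tau-1}$. The damping cannot be omitted from Theorem~\ref{thm:cov}. At $k\asymp1/h$, the undamped equation would give variances of size $\eps^2h^2$, which exceed the true ones by a factor $h^{-2}$.

On the other hand, the damping is negligible for $k\le h^{-(\tau-2)/(\tau-1)}$. All these modes carry uncertainty across the whole domain.

\begin{corollary}[Distant blocks have large rank]\label{cor:rank}
In case (H) there are time intervals $I_1,I_2$ at positive distance, independent of $h$, such that $\mathbf 1_{I_1}C\,\mathbf 1_{I_2}$ has
\[
\gtrsim N^{\frac{d}{d+1}\cdot\frac{\tau-2}{\tau-1}}
\]
singular values of size $\gtrsim h^2\|C\|$.
\end{corollary}

For example, take a Mat\'ern-$5/2$ prior and two space dimensions. Then $\tau=4$, the viscosity is $h^2A^{3/2}v_t$, and the rank is at least of order $N^{4/9}$.

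\subsection{Algorithm}

The operator $M$ can be replaced by a classical discretization at the resolution of the collocation points.

\begin{proposition}\label{prop:solver}
Under Assumptions~\ref{asm:fem} and~\ref{asm:design}, there is $M_h\succeq0$ with $M_h+h^{2\tau}\asymp C+h^{2\tau}$. Its compression to piecewise polynomials of degree less than $r$ on the grid of width $h$ can be applied to accuracy $\delta$ in $\tO(N)$ operations. In cases (H) and (F), this takes one backward and one forward sweep of a damped time-stepping scheme.
\end{proposition}

Section~\ref{sec:general} constructs a multilevel surrogate $b$ for the prior precision and a sparse surrogate $F$ for $\Lambda$. Both act on the space $W$ of these piecewise polynomials, whose orthogonal projection we call $\Pi$. The system with matrix $G$ is then solved iteratively with the following preconditioner, in which $\vartheta>0$ is a small constant.

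\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm 1} (Preconditioning a GP with a PDE solver)\\[2pt]
\textbf{Input:} a residual $z\in\R^N$. \quad\textbf{Output:} $Yz\in\R^N$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $g\gets F^*D^{-1}z$ and $v\gets0$.
\item Repeat $O(\log N)$ times:\quad
$v\gets v+\vartheta\,\Pi(M_h+h^{2\tau})\big(g-(b+F^*D^{-1}F)v\big)$.
\item Return $D^{-1}(z-Fv)$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{asm:fem} and~\ref{asm:design} hold, in any of the four cases.
\begin{enumerate}
\item[(a)] Algorithm 1 defines a symmetric matrix $Y\asymp G^{-1}$ and runs in $\tO(N)$ operations. Thus $O(\log(1/\delta))$ preconditioned iterations solve $Gx=y$ to relative accuracy $\delta$ in the $G$-norm.
\item[(b)] Suppose the prior is Mat\'ern, with independent components in case (F). Let $X_*\subset\overline Q$ be test points which, together with the sites, are $h/\rho$-separated, and let $|y|\le1$. Each of the following takes $\tO(N)$ operations:
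\begin{itemize}
\item evaluating the posterior mean on $X_*$ to accuracy $\delta$;
\item multiplying a unit vector by the posterior covariance matrix on $X_*$ to accuracy $\delta$;
\item drawing a Gaussian vector whose mean and covariance are within $\delta$ of those of the posterior on $X_*$.
\end{itemize}
All marginal variances on $X_*$ are obtained to relative accuracy $\eta$, with probability at least $1-1/N$, from $O(\eta^{-2}\log N)$ such draws.
\end{enumerate}
\end{theorem}

The classical solver enters only through the preconditioner. Its discretization error affects the number of iterations and has no effect on their limit.

\subsection{Related Work}

Near-linear factorizations of kernel matrices were established by \citet{SSO21} and \citet{SKO21} for point values of elliptic Green's functions. \citet{AFM21} prove hierarchical low-rank approximability of inverse interpolation matrices. The closest work is that of \citet{COS25}. They allow derivative observations, provided that function values are also observed throughout the domain. For the Gram matrix of a PDE solver they propose a preconditioner and report nearly constant iteration counts, without a proof. Theorem~\ref{thm:cost} proves a constant iteration count for a different preconditioner. \citet{WH26} apply sparse Cholesky approximations to conservation laws, and \citet{ABKM26} treat elliptic problems by compressed collocation with level-dependent kernels. \citet{GW26} describe the posterior asymptotically in a different regime, with noisy evaluations and truncated series priors.

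Several of our ingredients are borrowed. Replacing a sum of two squares by one square is the matching strategy of \citet{PW12} in optimal control; see \citet{LP20} for control of the wave equation. Our penalty is a high-order Sobolev norm, and the matching term becomes the high-order dissipation of \citet{KO73} and \citet{Ta89}. \citet{Con17} \emph{define} probabilistic solvers by adding noise to classical ones. Theorem~\ref{thm:cov} shows that exact conditioning produces such a model. Our transfers between spaces follow the auxiliary space method \citep{Xu96}. We also use sampling inequalities \citep{ALT07} and local polynomial characterizations of smoothness \citep{DS93}, and we include short proofs of the versions we need.

\section{Gaussian Process Inference from an Approximate Covariance}\label{sec:general}

Knowing $C$ up to constants does not directly give $G^{-1}$ up to constants. The Woodbury formula that links them subtracts nearly equal terms, and it involves the prior precision, which is not available. This section overcomes both difficulties. It makes no use of the PDE.

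\begin{assumption}\label{asm:general}
The RKHS is $H^\tau(Q)$ with an equivalent norm, $N\asymp h^{-n}$, and each $\lambda_i$ is a combination of derivatives of order less than $\tau-n/2$ at one point. There is a positive diagonal matrix $D\succeq\Sigma$ such that:
\begin{enumerate}
\item[(i)] $|D^{-1/2}\Lambda u|\lesssim\|u\|_{\tau,h}$ for all $u\in H^\tau(Q)$;
\item[(ii)] for each $e\in\R^N$ there are $w$ and $e'$ with $D^{1/2}e=\Lambda w+\Sigma^{1/2}e'$ and $\|w\|_{\tau,h}+|e'|\lesssim|e|$.
\end{enumerate}
\end{assumption}

In words, noise of covariance $D$ is interchangeable with variation of the prior at the grid scale. Define
\[
q_\Lambda(u)=\|u\|_\tau^2+|D^{-1/2}\Lambda u|^2 .
\]

\begin{lemma}\label{lem:post}
Under Assumption~\ref{asm:general}, $G$ is invertible and $\E(C)\sim\E[q_\Lambda]$.
\end{lemma}

We now define the surrogates. Fix a coarsest level $j_0$. For $j_0\le j\le\ell$, let $\{\varphi\}$ be the tensor-product B-splines of degree $r$ on the grid of width $2^{-j}$ that do not vanish on $Q$. Let $U_\varphi$ be the support of $\varphi$, enlarged by one layer of cells and intersected with $Q$. On the torus we take $j_0$ so large that no patch wraps around. Let $p_\varphi v$ be the $L^2(U_\varphi)$ projection of $v$ onto polynomials of degree less than $r$. Put
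\begin{gather*}
J_jv=\sum_\varphi\varphi\,p_\varphi v,\qquad
e_j(v)^2=\sum_\varphi\|v-p_\varphi v\|^2_{L^2(U_\varphi)},\\
b(v)=\|v\|^2+\sum_{j=j_0}^\ell4^{j\tau}e_j(v)^2,\qquad J=J_\ell,\qquad F=\Lambda J .
\end{gather*}
We identify bounded forms with operators on $L^2(Q)$. Each patch is a union of cells of the finest grid. Hence $b$ commutes with $\Pi$, and $F=F\Pi$. On $W$, applying $b$, $F$ or $F^*$ takes $O(N\log N)$ operations.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:general} hold, and let $M_h\succeq0$ be any operator with $M_h+h^{2\tau}\asymp C+h^{2\tau}$. Then Algorithm 1 defines a symmetric matrix $Y\asymp G^{-1}$. It uses $O(\log N)$ applications of $\Pi M_h\Pi$ and $O(N\log^2N)$ further operations.
\end{theorem}

\section{Conclusion}

\citet{Pf22} showed that classical solvers arise as GP posterior means. We have proved a converse for collocation: the GP posterior is governed by a classical problem, and a classical solver computes it in near-linear time. For hyperbolic equations, the smoothness of the prior sets the order of an artificial viscosity.

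The results need quasi-uniform points, smooth coefficients and boundaries, and an isotropic Sobolev prior. They do not cover tensor-product Mat\'ern priors, integral test functionals or the marginal likelihood. We have not tracked constants or studied rounding errors. First-order systems with physical boundaries are a natural next case. By Theorem~\ref{thm:general}, it would suffice to find and discretize their damped equation.

\appendix

\section{Proofs for Section~\ref{sec:main}}

We use the standard extension, trace and interpolation theorems \citep{LM72}. In particular, $\|u\|^2_{L^2(\partial Q)}\lesssim\|u\|\,\|u\|_1$, and $\|v\|_{H^s(\Omega)}\lesssim\|A^{s/2}v\|$ for $s\ge0$. Writing $\|\cdot\|_{\tau,t}$ for the norm of $H^\tau(0,1;L^2)$, we have $\|u\|_\tau\asymp\|u\|_{\tau,t}+\|u\|_{L^2(0,1;H^\tau)}$.

For $v\in H^2(Q)$, with $v|_\Gamma=0$ where $\Gamma$ is present, the classical a priori estimates are
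\begin{equation}\label{eq:apriori}
\begin{aligned}
\text{(E)}\quad&\|v\|_2\lesssim\|Lv\|,\\
\text{(P)}\quad&\|v_t\|+\|v\|_{L^2(0,1;H^2)}\lesssim\|Lv\|+\|v(0)\|_1,\\
\text{(H)}\quad&\|v\|_1\lesssim\|Lv\|+\|v(0)\|_1+\|v_t(0)\|,\\
\text{(F)}\quad&\|v\|\lesssim\|Lv\|+\|v(0)\|.
\end{aligned}
\end{equation}
See \citet[Sections 6.3, 7.2, 7.3]{Ev10} and \citet[Theorem IV.9.1]{LSU68}. Below, $\chi$ denotes a smooth cutoff function that equals one near the origin.

\subsection{From Points to Norms}

\begin{lemma}\label{lem:sampling}
Let $Z$ be $Q$, $\Gamma$ or the initial face, of dimension $k$. Let $s>\max(1,k/2)$, and let $X\subset\overline Z$ be $h/\rho$-separated. For $f\in H^s(Z)$,
\[
h^k\sum_{x\in X}|f(x)|^2\lesssim\|f\|^2+h^{2s}\|f\|_s^2 .
\]
If $X$ has fill distance at most $\rho h$, then also $\|f\|^2\lesssim h^k\sum_{x\in X}|f(x)|^2+h^{2s}\|f\|_s^2$.
\end{lemma}

\begin{proof}
Extend $f$ beyond $Z$ by an operator bounded on $L^2$, $H^1$ and $H^s$, using charts for $\Gamma$. On the ball $B_x$ of radius $2\rho h$, the scaled Sobolev--Poincar\'e inequality gives
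\[
h^k\sup_{B_x}|f-f(x)|^2\lesssim h^2\|\nabla f\|_{L^2(B_x)}^2+h^{2s}|f|^2_{H^s(B_x)} .
\]
The balls have bounded overlap, and in the second case they cover $Z$. Summing gives both claims with an extra term $h^2\|f\|_1^2$. This term is at most $\eta\|f\|^2+C_\eta h^{2s}\|f\|_s^2$ for every $\eta>0$, so it can be absorbed.
\end{proof}

Define
\[
q(u)=\|u\|_\tau^2+\eps^{-2}\|Lu\|^2+h^{1-2\tau}\big(\|u\|^2_{L^2(\Gamma)}+\|u(0)\|^2\big)+h^{3-2\tau}\|u_t(0)\|^2,
\]
keeping only the boundary and initial terms that are prescribed in the case at hand. The trace inequality gives $q(u)\lesssim\|u\|_{\tau,h}^2$.

\begin{lemma}\label{lem:stab}
If $q(u)\le1$, the left side of \eqref{eq:apriori}, evaluated at $u$, is $\lesssim\eps$. In particular $\|u\|\lesssim\eps$.
\end{lemma}

\begin{proof}
Case (F) is immediate. Otherwise $g=u|_\Gamma$ satisfies $\|g\|\le h^{\tau-1/2}$ and $\|g\|_{\tau-1/2}\lesssim1$. Hence $\|g\|_{3/2}\lesssim h^{\tau-2}=\eps$. In the same way, the initial terms in \eqref{eq:apriori} are $\lesssim\eps$ for $u$. Choose $w\in H^2(Q)$ with $w|_\Gamma=g$ and $\|w\|_2\lesssim\eps$, and apply \eqref{eq:apriori} to $u-w$.
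\end{proof}

\begin{lemma}\label{lem:q}
Assumption~\ref{asm:design} implies Assumption~\ref{asm:general} and $q_\Lambda\asymp q$. Consequently $\E(C)\sim\E[q]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sampling} to $Lu$ with $s=\tau-m$, to the traces of $u$ with $s=\tau-\frac12$, and in case (H) to $u_t(0)$ with $s=\tau-\frac32$. After weighting by $D^{-1}$, each remainder is $\lesssim\|u\|_\tau^2$. This proves $q_\Lambda\asymp q$ when there are no measurements. Measurements add at most a constant times $\eps^{-2}(\|u\|^2+h^{2\tau}\|u\|_\tau^2)$, which is $\lesssim q(u)$ by Lemma~\ref{lem:stab}. Property (i) now follows from $q\lesssim\|\cdot\|_{\tau,h}^2$.

For (ii), consider an observation $i$ of order $m_i$ at the site $x_i$ that is not a measurement. Put $w_i=\chi((\cdot-x_i)/h)\,p_i(\cdot-x_i)$, where $\chi$ is supported in the ball of radius $1/(2\rho)$ and $p_i$ is homogeneous of degree $m_i$. We take for $p_i$ a unit vector for values, $t$ times a unit vector for $u_t$ and for the components of $L$ in case (F), and a multiple of the square of a spatial coordinate for second-order $L$. With bounded coefficients in $p_i$, we obtain $\lambda_k(w_i)=\delta_{ik}$ for all $k$. Supports at different sites are disjoint, so
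\[
\Big\|\sum_iD_{ii}^{1/2}e_iw_i\Big\|_s^2\lesssim h^{2(\tau-s)}|e|^2
\]
for $s=0$ and $s=r$, and by interpolation for $s=\tau$. Let $w$ be this sum. Let $e'$ equal $e$ on the measurement rows and zero elsewhere. This proves (ii). The last claim follows from Lemma~\ref{lem:post}.
\end{proof}

\subsection{Separation of Variables}

This subsection treats cases (E), (P) and (H). Call a self-adjoint operator $A'$ on a finite-dimensional space $V\subset L^2(\Omega)$ \emph{admissible} if $1\lesssim A'\lesssim h^{-2}$. Two examples are $A_h$, and the restriction $A_P$ of $A$ to the range of the spectral projection $P=\mathbf 1\{A\le h^{-2}\}$. For $V$-valued $v$ define
\[
q_{A'}(v)=\begin{cases}
\eps^{-2}\|A'v\|^2&\text{(E)},\\
\|v\|_{\tau,t}^2+\eps^{-2}(\|v_t\|^2+\|A'v\|^2)+h^{1-2\tau}\|v(0)\|^2&\text{(P)},\\
\|v\|_{\tau,t}^2+\eps^{-2}\|v_{tt}+A'v\|^2+h^{1-2\tau}\|v(0)\|^2+h^{3-2\tau}\|v_t(0)\|^2&\text{(H)}.
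\end{cases}
\]
For scalar $v\in H^\tau(0,1)$ and $\alpha>0$, interpolation gives $\|v''\|\le\frac\alpha2\|v\|+c\,\alpha^{1-\tau/2}\|v\|_\tau$. Therefore
\begin{equation}\label{eq:scalar}
\alpha\|v\|\lesssim\|v''+\alpha v\|+\alpha^{1-\tau/2}\|v\|_\tau .
\end{equation}
On the spectrum of $A'$ we have $\alpha^{\tau/2-1}\lesssim1/\eps$. Using \eqref{eq:scalar} in case (H), we obtain in all three cases
\begin{equation}\label{eq:spatial}
\|(A')^{\tau/2}v\|^2\lesssim q_{A'}(v).
\end{equation}

Functions in $H^\tau(Q)$ need not satisfy the boundary compatibility conditions of the powers of $A$. The next lemma shows that the observations enforce these conditions to the accuracy we need.

\begin{lemma}\label{lem:spectral}
$\E[q]\sim\E[q_{A_P}]$.
\end{lemma}

\begin{proof}
Let $q_{A_P}(v)\le1$. Then $v|_\Gamma=0$, and $\|v\|_\tau\lesssim1$ by \eqref{eq:spatial}. In cases (E) and (P), $\|Lv\|\lesssim\eps$ follows from $\|v\|_{H^2(\Omega)}\lesssim\|Av\|$. In case (H), Lemma~\ref{lem:stab} for the operator $\partial_t^2+A$ gives $\|L_1v\|\lesssim\eps$. So $q(v)\lesssim1$.

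Conversely, let $q(u)\le1$. Let $(\alpha_j,\phi_j)$ be the eigenpairs of $A$, and put $u_j=\langle u,\phi_j\rangle_\Omega$. Write $\widehat A$ for the differential expression of $A$ and $\partial_\nu$ for its conormal derivative. Green's formula reads
\[
\langle\widehat Au,\phi_j\rangle_\Omega=\alpha_ju_j+\langle u,\partial_\nu\phi_j\rangle_{\partial\Omega}.
\]
If $z=(1+h^2A)^{-1}\zeta$, then $\|\partial_\nu z\|^2_{L^2(\partial\Omega)}\lesssim\|z\|_1\|z\|_2\lesssim h^{-3}\|\zeta\|^2$. By duality,
\[
\sum_j(1+h^2\alpha_j)^{-2}\|\langle u,\partial_\nu\phi_j\rangle_{\partial\Omega}\|^2\lesssim h^{-3}\|u\|_{L^2(\Gamma)}^2\le\eps^2 .
\]
Lemma~\ref{lem:stab} gives $\|\widehat Au\|\lesssim\eps$ in cases (E) and (P), and $\|u_{tt}+\widehat Au\|\lesssim\eps$ in case (H). Put $f_j=\alpha_ju_j$ in the former cases and $f_j=u_j''+\alpha_ju_j$ in the latter. Then
\begin{equation}\label{eq:fj}
\sum_j(1+h^2\alpha_j)^{-2}\|f_j\|^2\lesssim\eps^2 .
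\end{equation}
The modes with $\alpha_j\le h^{-2}$ give $q_{A_P}(Pu)\lesssim1$; in case (P) we also use $\|u_t\|\lesssim\eps$. For the other modes, $\|u_j\|=\|f_j\|/\alpha_j$ in cases (E) and (P). In case (H), \eqref{eq:scalar} gives $\|u_j\|\lesssim\|f_j\|/\alpha_j+h^\tau\|u_j\|_\tau$. Summing squares and using \eqref{eq:fj} yields $\|u-Pu\|\lesssim h^2\eps+h^\tau\lesssim h^\tau$.
\end{proof}

\begin{lemma}[The prior acts as damping]\label{lem:damp}
In case (H), let $A'$ be admissible, and let $\gamma(\alpha)\asymp\eps\alpha^{(\tau-1)/2}$ on its spectrum. Let $S'$ solve $v_{tt}+\gamma(A')v_t+A'v=f$ with zero initial values, after projecting $f$ onto $V$. Then $\E[q_{A'}]\sim\eps S'\B$.
\end{lemma}

\begin{proof}
All objects are diagonal in the eigenbasis of $A'$. It suffices to prove homogeneous estimates for one eigenvalue $\alpha$ and to sum their squares. Note that $\gamma\lesssim\sqrt\alpha\lesssim1/h$.

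Let $q_\alpha(v)\le1$. By interpolation and \eqref{eq:spatial},
\[
\gamma\|v'\|\lesssim\eps\big(\alpha^{\tau/2}\|v\|+\|v\|_\tau\big)\lesssim\eps .
\]
The function $w=(v(0)+tv'(0))\chi(t/h)$ satisfies $\|w\|+h\|w'\|+h^2\|w''\|\lesssim h^\tau$. So $v-w$ has zero initial values and equals $S'f$ with $\|f\|\lesssim\eps$. This proves $\E[q_{A'}]\prec\eps S'\B$.

Conversely, let $\|f\|\le\eps$. Extend $f$ by zero, and let $v\in H^2(\R)$ be the solution that vanishes for $t\le0$. Then $\hat v=\hat f/p$, where $p(\omega)=\alpha-\omega^2+i\gamma\omega$. Considering $|\omega|\le\sqrt\alpha/2$ and its complement gives
\[
|p(\omega)|\gtrsim\gamma\sqrt\alpha\asymp\eps\alpha^{\tau/2}\quad\text{for all }\omega .
\]
Moreover $|p(\omega)|\ge\frac34\omega^2$ for $|\omega|\ge2\sqrt\alpha$. Fix a constant $c_0$ with $2\sqrt\alpha\le c_0/h$. Split $v=\tilde v+w$ into the frequencies $|\omega|\le c_0/h$ and the rest. On the first set, the two bounds give $|p|\gtrsim\eps(\alpha^{\tau/2}+|\omega|^\tau)$. Since also $|p|\ge|\alpha-\omega^2|$,
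\[
\|\tilde v\|_\tau\lesssim1,\qquad\|\tilde v''+\alpha\tilde v\|\le\eps,\qquad\|w\|+h\|w'\|+h^2\|w''\|\lesssim h^2\eps=h^\tau .
\]
At $t=0$ we have $\tilde v=-w$ and $\tilde v'=-w'$. The trace inequality gives $|\tilde v(0)|^2\lesssim h^{2\tau-1}$ and $|\tilde v'(0)|^2\lesssim h^{2\tau-3}$. Hence $q_\alpha(\tilde v)\lesssim1$ and $\|v-\tilde v\|\lesssim h^\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

By Lemma~\ref{lem:q} and \eqref{eq:support}, it suffices to show that $\E[q]\sim\E(M)$. In the first three cases, Lemma~\ref{lem:spectral} lets us replace $q$ by $q_{A_P}$.

\paragraph{Cases (E) and (P)}
By \eqref{eq:apriori}, we may replace $\|Lv\|$ in the description of $\E(M)$ by $\|Av\|$ in case (E), and by $\|v_t\|+\|Av\|$ in case (P). For $v\in\E(M)$ we then have $q_{A_P}(Pv)\lesssim1$ and $\|v-Pv\|\le h^2\|Av\|\lesssim h^\tau$. Conversely, let $q_{A_P}(v)\le1$. In case (E), $v$ lies in a constant multiple of $\E(M)$. In case (P), this holds for $v-\chi(t/h)v(0)$, and the subtracted function has norm $\lesssim h^\tau$.

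\paragraph{Case (H)}
Lemma~\ref{lem:damp} gives $\E[q_{A_P}]\sim\eps SP\B$. For $\alpha>h^{-2}$, the damping $\gamma=\eps\alpha^{(\tau-1)/2}$ is at least $\sqrt\alpha$. Then $|p(\omega)|^2\ge(\alpha-\omega^2)^2+\alpha\omega^2\ge\frac34\alpha^2$. Thus $\eps\|S(1-P)\|\lesssim h^\tau$.

\paragraph{Case (F)}
Put $R=(1-\Delta)^{1/2}$ and $v=Sf$. The operator $\mathcal A+\mathcal A^*$ has order zero, and $[R^{\tau/2},\mathcal A]$ has order $\tau/2$. Testing the damped equation with $R^\tau v$ therefore gives, at each time,
\[
\tfrac12\tfrac{d}{dt}\|R^{\tau/2}v\|^2+\eps\|R^\tau v\|^2\le c\,\|R^{\tau/2}v\|^2+\|f\|\,\|R^\tau v\| .
\]
We also test with $v$. Young's and Gronwall's inequalities yield
\begin{equation}\label{eq:maxreg}
\|Sf\|+\eps\|R^\tau Sf\|\lesssim\|f\| .
\end{equation}
The same computation applies to Fourier--Galerkin approximations, which proves existence, and to the adjoint problems.

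Let $q(u)\le1$, and put $w(t)=\chi\big(t(h^{-1}+R)\big)u(0)$. Computing mode by mode,
\[
\|w\|_{\tau,h}\lesssim\|(h^{-1}+R)^{\tau-1/2}u(0)\|\lesssim1 .
\]
Hence $u-w=Sf$, where $\|f\|\le\|L(u-w)\|+\eps\|R^\tau(u-w)\|\lesssim\eps$. This proves $\E[q]\prec\eps S\B$.

Conversely, let $\|f\|\le\eps$. Extend the coefficients to $t\in\R$ smoothly, with compact support and preserving symmetry. Extend $f$ by zero and solve up to $t=2$. Multiply the solution by a fixed cutoff that drops from one to zero within $(1,2)$, and extend it by zero. By \eqref{eq:maxreg}, the resulting $v\in H^1(\R\times\T^d)$ satisfies
\[
v(0)=0,\qquad\|Lv\|\lesssim\eps,\qquad\|R^\tau v\|\lesssim1 .
\]
It remains to recover regularity in time. Write $\zeta=(\omega,\xi)$ for the frequency and $\jp{\zeta}=(1+|\zeta|^2)^{1/2}$. Consider the weight
\[
\kappa(\zeta)=\big(\jp{\zeta}/\jp{h\zeta}\big)^{\tau-1}\le1/\eps .
\]
Peetre's inequality gives $\kappa(\zeta+\zeta')\lesssim\jp{\zeta'}^{2\tau-2}\kappa(\zeta)$. So multiplication by the coefficients is bounded in the norm $\|\kappa\hat v\|$, uniformly in $h$. From $v_t=Lv-\mathcal Av$ we obtain
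\[
\|\kappa\omega\hat v\|\lesssim1+\|\kappa\jp{\xi}\hat v\| .
\]
For each $\eta>0$ we have $\kappa\jp{\xi}\le\eta\kappa|\omega|+C_\eta\jp{\xi}^\tau$, as one sees by distinguishing whether $\jp\xi\le\eta|\omega|$. All norms involved are finite, so absorption gives $\|\kappa\jp{\zeta}\hat v\|\lesssim1$.

Split $v=\tilde v+w$ at $|\zeta|=1/h$. Then $\|\tilde v\|_\tau\lesssim1$, $\|w\|_1\lesssim\eps$ and $\|w\|\lesssim h^\tau$. It follows that $\|L\tilde v\|\lesssim\eps$ and
\[
\|\tilde v(0)\|^2=\|w(0)\|^2\lesssim\|w\|\,\|w\|_1\lesssim h^{2\tau-1}.
\]
Thus $q(\tilde v)\lesssim1$, which proves $\eps S\B\prec\E[q]$.\qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Put $\gamma=\eps A^{(\tau-1)/2}$. Let $\mathcal Z$ be the space of solutions of $z_{tt}-\gamma z_t+Az=0$ built from the modes with $2\le\alpha_j\le\eps^{-2/(\tau-1)}$. By Weyl's law, $\dim\mathcal Z\asymp\eps^{-d/(\tau-1)}$, which is the stated power of $N$. These modes have damping at most one. The explicit solutions and the orthogonality of the modes give
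\[
\sup_t\big(\|z(t)\|+h\|z_t(t)\|\big)\lesssim|z|:=\|z\|_{L^2((0,1/2)\times\Omega)} .
\]
Let $I_1=(\frac12,\frac12+\eta)$ and $I_2=I_1+2\eta$. Let $\chi_i(t)$ drop smoothly from one to zero within $I_i$. The function $g_i=(\partial_t^2-\gamma\partial_t+A)(\chi_iz)$ is supported in $I_i\times\Omega$. It satisfies $S^*g_i=\chi_iz$ and $\|g_i\|\le C_\eta h^{-1}|z|$. Theorem~\ref{thm:cov} gives
\[
\langle Cg_1,g_1\rangle\ge(c-C_\eta h^2)\eps^2|z|^2,\qquad
\langle C(g_1-g_2),g_1-g_2\rangle\lesssim(\eta+C_\eta h^2)\eps^2|z|^2 .
\]
Fix $\eta$ small. For small $h$, the second variance is at most a quarter of the first. By the Cauchy--Schwarz inequality,
\[
\langle Cg_2,g_1\rangle\gtrsim\eps^2|z|^2\gtrsim\eps^2h^2\|g_1\|\,\|g_2\| .
\]
So $z\mapsto g_2$ is injective, and $\|\mathbf 1_{I_1}Cg_2\|\gtrsim\eps^2h^2\|g_2\|$ on its range. Finally, $\|C\|\lesssim\eps^2$ by Lemmas~\ref{lem:stab} and~\ref{lem:q}.\qed

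\subsection{Proof of Proposition~\ref{prop:solver}}

\begin{lemma}\label{lem:fem}
In cases (E), (P) and (H), $\E[q_{A_P}]\sim\E[q_{A_h}]$.
\end{lemma}

\begin{proof}
Put $E=T_h-T$. Assumption~\ref{asm:fem} gives $\|ET^j\|\lesssim h^{2j+2}$ for $j<r/2$. The identity
\[
T_h^j=T^j+\sum_{i<j}T^iE\,T_h^{j-1-i}
\]
gives $\|ET_h^j\|\lesssim h^{2j+2}$ for $j<r/2$, by induction. Since $\|(1-P)T^i\|\le h^{2i}$, it also gives $\|(1-P)T_h^{r/2}\|\lesssim h^r$.

For $v$ in the range of $P$, we have $\|v-\Pi_hv\|\le\|EAv\|$ and $(A_h\Pi_h-\Pi_hA)v=-A_h\Pi_hEAv$. Hence
\[
\|v-\Pi_hv\|+h^2\|(A_h\Pi_h-\Pi_hA)v\|\lesssim h^r\|A^{r/2}v\|\lesssim h^\tau\|A^{\tau/2}v\| .
\]
For $v\in V_h$, we have $(AP-PA_h)v=APEA_hv$. Hence
\[
\|v-Pv\|+h^2\|(AP-PA_h)v\|\lesssim h^r\|A_h^{r/2}v\|\lesssim h^\tau\|A_h^{\tau/2}v\| .
\]
The projections $\Pi_h$ and $P$ commute with time derivatives and are contractions. By \eqref{eq:spatial}, each maps one ellipsoid into a constant multiple of the other and moves its elements by $O(h^\tau)$.
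\end{proof}

Thus $\E(C)\sim\E[q_{A_h}]$ in these three cases. Below, $\mu$ runs over $O(\log N)$ powers of two that span the spectrum of $A_h$.

\paragraph{Case (E)} Take $M_h=\eps^2T_h^2$.

\paragraph{Case (P)}
Let $B$ be the operator on $L^2(0,1)$ associated with the form
\[
\beta(v)=\|v\|_\tau^2+\eps^{-2}\|v'\|^2+h^{1-2\tau}v(0)^2 .
\]
Then $\E[q_{A_h}]$ is the ellipsoid of $(B+\eps^{-2}A_h^2)^{-1}\Pi_h$. Let $\theta(x)=x^3/(1+x)^6$. For $s\ge0$ and $\alpha$ in the spectrum of $A_h$,
\[
\sum_\mu\theta(\alpha/\mu)\asymp1,\qquad\sum_\mu\frac{\theta(\alpha/\mu)}{s+\eps^{-2}\mu^2}\asymp\frac1{s+\eps^{-2}\alpha^2}.
\]
So we may take $M_h=\sum_\mu B_\mu\otimes\theta(A_h/\mu)\Pi_h$, for any $B_\mu\succeq0$ with
\[
B_\mu+h^{2\tau}\asymp(B+\eps^{-2}\mu^2)^{-1}+h^{2\tau}.
\]
To construct $B_\mu$, consider $\beta+\eps^{-2}\mu^2\|\cdot\|^2$ on trigonometric polynomials of period two and degree at most $1/h$, with norms taken over a full period. Let $B_\mu$ be the covariance of this form, restricted to $(0,1)$.

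Restriction gives one inclusion between the ellipsoids. For the other, extend $v$ by an operator bounded on $L^2$, $H^1$ and $H^\tau$, and truncate its Fourier series. The remainder $w$ has $\|w\|_{\tau,h}\lesssim1$, hence $w(0)^2\lesssim h^{2\tau-1}$, as required. The form is diagonal plus rank one, so $B_\mu$ can be applied with the fast Fourier transform (FFT).

\paragraph{Case (H)}
Write $(\tau-1)/2=k+\sigma$, with $k$ an integer and $0\le\sigma<1$. Put $\gamma(\alpha)=\eps\alpha^k$ if $\sigma=0$, and otherwise
\[
\gamma(\alpha)=\eps\alpha^k\sum_\mu\frac{\mu^\sigma\alpha}{\alpha+\mu}\asymp\eps\alpha^{(\tau-1)/2}.
\]
By Lemma~\ref{lem:damp} with $A'=A_h$, we may take $M_h=\eps^2S'(S')^*$. The adjoint is the same evolution in reversed time, and applying $\gamma(A_h)$ takes $O(\log N)$ shifted solves.

The first-order system for $(v,hv_t)$ has a generator of norm $O(1/h)$. Its propagator has norm $O(1/h)$, because the energy decreases. On a step of length $h$, $j$ Picard iterations therefore have relative error $c^j/j!$, and the errors of the steps are amplified only polynomially. Polynomial forcing gives polynomial iterates. Taking $j=O(\log(N/\delta))$, the $1/h$ steps cost $\tO(N)$ in total.

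\paragraph{Case (F)}
Let $P$ now project onto the spatial frequencies $|\xi|\le1/h$, and let $S_h$ be the corresponding Galerkin approximation of $S$. For $v=Sf$ we have $Pv-S_hf=-S_h\mathcal A(1-P)v$. By \eqref{eq:maxreg} and its analogue for $S_h^*$,
\[
\|(1-P)v\|\lesssim h\|f\|,\qquad\|(1-P)\mathcal A^*S_h^*g\|\lesssim h^{\tau-1}\|R^\tau S_h^*g\|\lesssim\|g\| .
\]
Hence $\eps\|S-S_h\|\lesssim h^\tau$, and we may take $M_h=\eps^2S_hS_h^*$.

To apply $S_h$, replace the coefficients by interpolants with uniform error $O(h^2)$. We take them piecewise linear in $t$ with step $h$, and trigonometric of degree $O(1/h)$ in $x$. This changes the Galerkin generator by $O(h)$. By Gronwall's inequality it changes $S_h$ by $O(h)$, which preserves the bound on $S-S_h$. The generator has norm $O(1/h)$ and is applied with the FFT. Time stepping proceeds as in case (H).\qed

\subsection{Proof of Theorem~\ref{thm:cost}}

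Part (a) follows from Lemma~\ref{lem:q}, Proposition~\ref{prop:solver} and Theorem~\ref{thm:general}. We use Richardson's method for the outer iteration. Both iterations are contractions in norms that are polynomially equivalent to the Euclidean one. It therefore suffices to run all subroutines to accuracy $(\delta/N)^c$ for a large constant $c$.

For (b) we use the following known result. If $|\partial^\beta k(x)|\le c^{|\beta|+1}\beta!\,|x|^{-|\beta|}$ for all $\beta$ and $x\ne0$, then the matrix of $k$, or of a fixed derivative of $k$, on $O(N)$ quasi-uniform points can be applied to accuracy $\delta$ in $\tO(N)$ operations \citep[Chapters 4--6]{Ha15}. Mat\'ern kernels satisfy this bound \citep{FKS18}. In the periodic case, one sums over polylogarithmically many images. Together with (a), this gives the claims for the mean and the covariance.

A posterior sample is obtained from a prior sample, a noise sample and one solve with $G$ \citep{Wi21}. For the prior sample we use preconditioning, in the spirit of \citet{CS14}. In this paragraph only, let $\Lambda$ list all derivatives of order at most $m$ at all sites and test points, with $\Sigma=0$ and $D_{ii}=h^{2(\tau-m_i)-n}$. Lemma~\ref{lem:sampling} and the bump functions of Lemma~\ref{lem:q} give Assumption~\ref{asm:general} and $q_\Lambda\asymp\|\cdot\|_{\tau,h}^2$. So $M_h=0$ is allowed in Theorem~\ref{thm:general}. Its proof shows that $a=b+F^*D^{-1}F$ and $\tG=Fb^{-1}F^*+D\asymp G$ can be inverted in $\tO(N)$ operations. The definition of $b$ as a sum of squares gives a factorization $b=UU^*$ on $W$ that can be applied in $O(N\log N)$ operations. For independent standard normal vectors $\xi_1,\xi_2$,
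\[
z=D^{-1}Fa^{-1}U\xi_1+\tG^{-1}D^{1/2}\xi_2=\tG^{-1}\big(Fb^{-1}U\xi_1+D^{1/2}\xi_2\big)
\]
has covariance $\tG^{-1}$. The spectrum of $\tG^{-1}G$ lies in a fixed compact subinterval of $(0,\infty)$. On it, a polynomial $p$ of degree $O(\log(N/\delta))$ approximates $x^{-1/2}$ to the required accuracy. Then $G\,p(\tG^{-1}G)z$ has covariance $G$ to that accuracy, and is the desired prior sample.

Finally, a bump function at a test point is annihilated by all actual observations. By \eqref{eq:EC}, the posterior variance there is $\gtrsim h^{2\tau-n}$. Polynomially small absolute errors are thus small relative errors. The last claim follows from the $\chi^2$ tail bound and a union bound over the $O(N)$ test points.\qed

\section{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
By Assumption~\ref{asm:general}(ii), the map $(\Lambda,\Sigma^{1/2})$ is onto, so $G$ is invertible. By \eqref{eq:EC} and $\Sigma\preceq D$, we have $q_\Lambda\lesssim1$ on $\E(C)$. Conversely, if $q_\Lambda(u)\le1$, then (ii) gives $\Lambda u=\Lambda w+\Sigma^{1/2}e'$ with $\|w\|_{\tau,h}+|e'|\lesssim1$. Thus $u-w$ lies in a constant multiple of $\E(C)$, and $\|w\|\lesssim h^\tau$.
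\end{proof}

\begin{lemma}\label{lem:b}
For $u\in H^\tau(Q)$ and $v\in L^2(Q)$,
\[
b(u)\lesssim\|u\|_\tau^2,\qquad\|Jv\|_\tau^2+h^{-2\tau}\|v-Jv\|^2\lesssim b(v)\lesssim h^{-2\tau}\|v\|^2 .
\]
Consequently $\|u-Ju\|_{\tau,h}\lesssim\|u\|_\tau$ and $\|Jv\|_{\tau,h}\lesssim h^{-\tau}\|v\|$.
\end{lemma}

\begin{proof}
Bounded overlap gives $e_j(v)\lesssim\|v\|$, and hence the upper bound on $b(v)$. Extension and the Bramble--Hilbert lemma give $e_j(u)\lesssim2^{-jr}\|u\|_r$. Since $H^\tau=(L^2,H^r)_{\tau/r,2}$, the $K$-method of interpolation yields $b(u)\lesssim\|u\|_\tau^2$.

The B-splines sum to one, so $\|v-J_jv\|\lesssim e_j(v)$. Consider a cell of level $j+1$ that contains a point $x\in Q$. The patches of levels $j$ and $j+1$ whose splines are active on this cell all contain $B(x,2^{-j-1})\cap Q$. This set has measure $\gtrsim2^{-jn}$. The $L^2$ norm of a polynomial on it therefore controls all its scaled derivatives on the cell. Subtracting one of the $p_\varphi v$ from all the others, and summing over cells, gives
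\[
\|J_{j+1}v-J_jv\|_s\lesssim2^{js}\big(e_j(v)+e_{j+1}(v)\big),\qquad s\in\{0,r\}.
\]
Similarly $\|J_{j_0}v\|_r\lesssim\|v\|$. The $J$-method of interpolation now gives $\|Jv\|_\tau^2\lesssim b(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\tG=Fb^{-1}F^*+D$ and $a=b+F^*D^{-1}F$.

\emph{Step 1: $\tG\asymp G$.} The ellipsoids of these matrices in $\R^N$ are
\[
\{\Lambda Jv+D^{1/2}e:\ b(v)+|e|^2\le1\}\quad\text{and}\quad\{\Lambda u+\Sigma^{1/2}e:\ \|u\|_{\mathcal H}^2+|e|^2\le1\}.
\]
The first lies in a constant multiple of the second, by Lemma~\ref{lem:b} and Assumption~\ref{asm:general}(ii). For the converse, write $\Lambda u=\Lambda Ju+\Lambda(u-Ju)$. Then use Lemma~\ref{lem:b}, Assumption~\ref{asm:general}(i) and $\Sigma\preceq D$.

\emph{Step 2: $a^{-1}\asymp C+h^{2\tau}$.} If $a(v)\le1$, then $q_\Lambda(Jv)\lesssim1$ and $\|v-Jv\|\lesssim h^\tau$. Conversely, Lemma~\ref{lem:b} and Assumption~\ref{asm:general}(i) show that $a\lesssim1$ both on $h^\tau\B$ and on $\E[q_\Lambda]$. So $\E[a]$ and $\E[q_\Lambda]+h^\tau\B$ contain constant multiples of each other. The claim follows from Lemma~\ref{lem:post}.

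\emph{Step 3: the inner iteration.} The operator $a$ commutes with $\Pi$. By Step 2, $Z=\Pi(M_h+h^{2\tau})\Pi$ is comparable to $a^{-1}$ on $W$. Choose $\vartheta$ so that $c\,a^{-1}\preceq\vartheta Z\preceq a^{-1}$ there, for a constant $c>0$. After $k$ steps, Algorithm 1 has computed $v=X_kg$, where
\[
X_k=\big(\mathrm{id}-(\mathrm{id}-\vartheta Za)^k\big)a^{-1}
\]
is symmetric and $0\preceq a^{-1}-X_k\preceq(1-c)^ka^{-1}$. The Woodbury identity reads
\[
\tG^{-1}=D^{-1}-D^{-1}Fa^{-1}F^*D^{-1}.
\]
In particular, the subtracted matrix is at most $D^{-1}$. Since $Y=D^{-1}-D^{-1}FX_kF^*D^{-1}$, we obtain
\[
\tG^{-1}\preceq Y\preceq\tG^{-1}+(1-c)^kD^{-1}.
\]
Finally, $b\succeq\mathrm{id}$ and $|D^{-1/2}Fv|\lesssim h^{-\tau}\|v\|$ imply $\tG\lesssim h^{-2\tau}D$. Thus $k=O(\log N)$ steps give $Y\asymp\tG^{-1}\asymp G^{-1}$. Each step uses one application of $\Pi M_h\Pi$ and $O(N\log N)$ further operations.
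\end{proof}

\end{document}
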